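# The Minimax Price of Positivity in Distributional Learning from Contaminated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gligić and Farahi correct the maximum mean discrepancy (MMD) for contamination using proxy membership scores and $m$ audited labels, and they train generative models on the result. Their correction represents the clean distribution by a signed measure, whereas a generator or a curated dataset is a probability measure. We determine the worst-case cost of this difference. Suppose that at least half of the pool is clean and that the proxy has mean squared error at most $\eta\le1/2$. We ask for small expected squared MMD under each member of a given family of kernels bounded by one. Signed estimators achieve order $\min\{\eta^2,\eta/m\}$ for every family. For probability measures, $T$ kernels and nonadaptive audits, we prove that the minimax risk is, up to absolute constants,
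$$\min\Big\{\eta^2,\ \frac1m,\ \frac{\eta}{m}\log\Big(2+\frac{T}{\eta m}\Big)\Big\}.$$
Adaptive audits have the same rate when $T\ge m/\eta$. For Gaussian kernels on one-dimensional projections of $\mathbb R^d$, the logarithm is replaced by $d$, up to factors polylogarithmic in $m$, for adaptive and nonadaptive audits alike. Once $d\ge\eta^{-1}\log^2(2m)$, no generator improves in the worst case, beyond a constant factor, on the better of trusting the proxy and discarding all unaudited data.

## 1 Introduction

Users of an early prototype of the U.S. Census Bureau's 2020 disclosure avoidance system noticed an anomaly. Some counts computed from the released records were much less accurate than the noisy measurements from which those records had been built. Abowd et al. [2] showed that such a loss is unavoidable, because a noisy count may be negative and a count of records may not. We show that learning from contaminated data meets a similar obstacle, with no privacy constraint involved.

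Consider a pool drawn from $(1-\epsilon)q+\epsilon z$, where $q$ is the target and $z$ is arbitrary. Each point carries a proxy membership score, and $m$ true labels are audited. The CC–MMD estimator of Gligić and Farahi [1] weights the pool by the proxy and adds the audited residuals. An audited contaminant thereby receives a large negative weight, which stands in for the contaminants that were not audited. If the proxy has mean squared error $\eta$, this lowers the squared error from the audit-only order $1/m$ to $\eta/m$, for every bounded kernel in every dimension.

A filtered dataset, a nonnegatively reweighted dataset and a trained generator have no negative weights. For one kernel this is harmless, since the signed measure can be projected onto probability measures in that kernel's norm. Datasets and generators, however, serve many analyses. We ask how much of the gain survives when one probability measure must be accurate, in expectation, for each kernel in a family.

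We give two worst-case answers, for pools that are at least half clean.

- **For $T$ bounded kernels and nonadaptive audits**, the rate $\eta/m$ is multiplied by $\log(2+T/(\eta m))$ until it reaches the trivial rate $\min\{\eta^2,1/m\}$ (Theorem 3.1). This is sharp up to absolute constants for all $T$, $m$ and $\eta\le1/2$.
- **For sliced Gaussian kernels in $\mathbb R^d$**, the multiplier is $d$, up to logarithms of $m$ and with the same cap (Theorem 3.2). The lower bound allows adaptive audits and arbitrary synthetic points.

The dependence of the audit size on dimension is posed as an open question in [1]. For sliced Gaussian kernels, the answer turns on the form of the output: there is no dependence for a signed measure, and an essentially linear one, up to $d\approx1/\eta$, for a generator.

## 2 The Contamination Problem and Proper Estimators

**Problem Setup.** As in the design-based analysis of [1], the pool $W_1,\dots,W_N\in\mathcal X$, the hidden labels $I_j\in\{0,1\}$ and the scores $\widetilde I_j\in[0,1]$ are fixed. For $\eta\in(0,1/2]$, call the labels *admissible* if
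$$\alpha:=\frac1N\sum_j I_j\ge\frac12,\qquad \frac1N\sum_j(I_j-\widetilde I_j)^2\le\eta .$$
No calibration is assumed. When $\widetilde I\equiv1$, the parameter $\eta$ bounds the contamination fraction.

A *procedure* sees the pool and the scores, audits at most $m\ge1$ labels, and outputs a finite signed measure $\widehat q$ on $\mathcal X$. It may be randomized. Its audit is *nonadaptive* if the audited set is chosen before any label is seen. An *adaptive* audit may choose each point using earlier labels. A procedure is *proper* if $\widehat q$ is always a probability measure.

**Target Quantity and Risk.** The oracle distribution is
$$q^\star=\mu/\alpha,\qquad \mu=\frac1N\sum_jI_j\delta_{W_j}.$$
All kernels are positive semidefinite with $k(x,x)\le1$. Write $\nu g=\int g\,d\nu$ and $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$, so that $\mathrm{MMD}(p,q;k)=\|p-q\|_k$. The risk for a kernel family $\mathcal K$ is
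$$\sup_{I\text{ admissible}}\ \sup_{k\in\mathcal K}\ \mathbb E\,\|\widehat q-q^\star\|_k^2. \tag{1}$$
The procedure knows $\mathcal K$ and $\eta$. The supremum over kernels is *outside* the expectation, so (1) does not itself charge for multiple comparisons.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Every rate below has the form
$$\Psi(P):=\min\Big\{\eta^2,\ \frac1m,\ \frac{P\eta}{m}\Big\}.$$

**Three Benchmark Estimators.** We identify pool points with their indices and let $u$ be the uniform probability measure on them. Put $U_0=\{j:\widetilde I_j>1/2\}$. The indicator $1_{U_0}$ differs from $I$ on at most $4\eta N$ indices.

The *proxy-only* estimator is uniform on $U_0$. The *audit-only* estimator is uniform on the clean points of a simple random audit $L$. (Either is arbitrary if its set is empty.) The third benchmark is
$$\widehat\mu_{\rm CC}=\frac1N\sum_j\widetilde I_j\delta_{j}+\frac1m\sum_{j\in L}(I_j-\widetilde I_j)\delta_{j},\qquad \widehat q_{\rm CC}=\frac{\widehat\mu_{\rm CC}}{\max\{\widehat\mu_{\rm CC}(\mathcal X),1/2\}} .$$
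Apart from the floor on the denominator, this is the measure against which the cross term of CC–MMD integrates. It is therefore the measure that a generator trained as in [1] tries to match.

**Proposition 2.1.** *For every kernel family, these three estimators have risks $O(\eta^2)$, $O(1/m)$ and $O(\eta/m)$, respectively. For some pool and a single kernel, every procedure has risk $\gtrsim\Psi(1)$, even with signed output and an adaptive audit.*

Thus $\Psi(1)=\min\{\eta^2,\eta/m\}$ is the minimax rate when negative weights are allowed.

**A Proper Contamination-Corrected Estimator.** Given $k_1,\dots,k_T$, add the constant kernel $k_0\equiv1$ and set $\|\nu\|_*=\max_{0\le t\le T}\|\nu\|_{k_t}$. Our estimator withdraws trust from the proxy wherever negative weight accumulates.

Audit independent uniform indices $j_1,\dots,j_m$. This audit is nonadaptive and can be simulated from a simple random sample. Maintain a weight $\omega(S)$ on each subset $S$ of the pool. Initially $\omega=\Pi$, a probability distribution that depends only on the Gram matrices and is defined in Appendix A.2. In round $i=1,\dots,m$:

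1. Trust the set $U_i=\{j\in U_0:\sum_{S\ni j}\omega(S)\le1\}$.
2. If $j_i\in U_i$ and $I_{j_i}=0$ (a *miss*), double $\omega(S)$ for every $S\ni j_i$.
3. If $j_i\in U_0\setminus U_i$ and $I_{j_i}=1$ (a *false alarm*), multiply $\omega(S)$ by $2^{-1/8}$ for every $S\ni j_i$.

The estimator is
$$\boxed{\ \widehat\mu=\frac1m\sum_{i=1}^m\Big[u|_{U_i}+\big(I_{j_i}-1_{U_i}(j_i)\big)\delta_{j_i}\Big],\qquad w\in\arg\min_{w\ge0}\|w-\widehat\mu\|_*,\qquad \widehat q=\frac{w}{w(\mathcal X)}\ } \tag{2}$$
Here $w$ ranges over nonnegative measures on the pool, and $\widehat q$ is any probability measure if $w=0$.

**Design-based guarantees.** The main step is deterministic: $\widehat\mu$ is always close to a nonnegative measure.

**Lemma 2.2.** *For every sequence of audited indices and labels, if there are $n$ misses, then*
$$\|w-\widehat\mu\|_*\lesssim\frac1m\sqrt{n\log(2+T/n)},$$
*where the right side is zero for $n=0$.*

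**Theorem 2.3.** *Suppose that $\alpha>0$ and the proxy has mean squared error at most $\eta$. The estimator (2), which uses neither $\alpha$ nor $\eta$, satisfies*
$$\max_{1\le t\le T}\mathbb E\|\widehat q-q^\star\|_{k_t}^2\lesssim\frac{\eta}{\alpha^2m}\log\Big(2+\frac T{\eta m}\Big).$$

A union bound over the kernels would give $\log T$. The smaller logarithm in Theorem 2.3 turns out to be the correct one.

## 3 Minimax and Finite Sample Guarantees

**Finitely Many Kernels.** Let $\mathcal R^{\rm na}_T$ be the best risk of a proper procedure with a nonadaptive audit, in the worst case over spaces, pools, scores and families of at most $T$ kernels. Define $\mathcal R_T^{\rm ad}$ in the same way, allowing adaptive audits.

**Theorem 3.1 (Price of positivity).** *For all integers $T,m\ge1$ and all $\eta\in(0,1/2]$,*
$$\mathcal R_T^{\rm na}\asymp\Psi\Big(\log\Big(2+\frac T{\eta m}\Big)\Big),\qquad \mathcal R_T^{\rm ad}\gtrsim\Psi\Big(\log\Big(2+\frac Tm\Big)\Big).$$
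*In particular, $\mathcal R_T^{\rm ad}\asymp\mathcal R_T^{\rm na}$ when $T\ge m/\eta$. Both lower bounds remain valid for signed outputs whose negative part has expected mass at most $\eta/2500$ under every admissible labeling.*

The lower bounds use $\widetilde I\equiv1$. In that case the negative part of $\widehat q_{\rm CC}$ has expected mass at most $2\eta$. So wherever the proper rate is much worse than the signed rate, CC–MMD uses the least possible order of negative mass.

**Dependence on Dimension.** The sliced Gaussian kernels on $\mathbb R^d$ are
$$k_\theta(x,y)=\exp\big(-\langle\theta,x-y\rangle^2/2\big),\qquad\theta\in\mathbb R^d.$$
Each one compares a single linear feature at a single bandwidth. Let $\mathcal S_d^{\rm na}$ and $\mathcal S_d^{\rm ad}$ be the corresponding minimax risks of proper procedures for this family, in the worst case over pools in $\mathbb R^d$ and scores. The output may be any probability measure on $\mathbb R^d$.

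**Theorem 3.2 (Dimension).** *For all integers $d,m\ge1$ and all $\eta\in(0,1/2]$,*
$$\Psi\Big(1+\frac d{\log^2(2m)}\Big)\lesssim\mathcal S_d^{\rm ad}\le\mathcal S_d^{\rm na}\lesssim\Psi\big(d\log(2m)\big).$$
*In particular, both risks are of order $\min\{\eta^2,1/m\}$ when $d\ge\eta^{-1}\log^2(2m)$.*

Each $k_\theta$ is a pointwise limit of Gaussian kernels with positive definite bandwidth matrices. By bounded convergence, the lower bound also holds for the family of all such kernels.

**Remark 3.3 (The audit budget).** Fix a target risk $\delta^2$ for the sliced Gaussian family, with $\delta$ at most a small absolute constant times $\eta$. A signed output needs $m\asymp\eta/\delta^2$ audits. A proper output needs $\min\{\eta d,1\}/\delta^2$ audits, up to factors polylogarithmic in $1/\delta$.

**Remark 3.4 (The population model).** The lower bounds also hold for estimating $q$ in the i.i.d. mixture model of [1], with a pool of any size. In each hard instance, let $q$ and $z$ be uniform on the clean and contaminated points, and let $\epsilon$ be the contaminated fraction. The mixture is then uniform on all the points, whichever are contaminated. Unlabeled draws reveal nothing, and an audit reveals the label of one point.

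## 4 Discussion

For $T$ kernels and nonadaptive audits, Theorem 3.1 identifies three regimes. When $T\lesssim\eta m$, a probability measure keeps the full gain of CC–MMD up to a constant. This covers training and evaluation with a few fixed kernels, as in the MMD experiments of [1]. Beyond that point the gain erodes logarithmically. Eventually the better of the proxy-only and audit-only estimators becomes minimax. Theorem 3.2 shows that a standard kernel family reaches this last regime in dimension about $1/\eta$. A data provider who cannot anticipate the downstream analyses therefore has reason to release the signed audit weights along with any cleaned dataset.

**Limitations and Open Challenges.** These are worst-case results, and structure in $q$ or $z$ may permit better rates. The estimator (2) maintains exponentially many weights, and we do not give an efficient implementation. For adaptive audits with $T<m/\eta$, a gap remains between the multipliers $\log(2+T/m)$ and $\log(2+T/(\eta m))$. The logarithmic factors in Theorem 3.2 are not determined.

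## References

[1] N. Gligić, A. Farahi. Robust-by-design distributional learning from contaminated samples. arXiv:2610.40884, 2026.

[2] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*, 2021. arXiv:2110.13239.

[3] C. Cassel, C.-E. Särndal, J. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika* 63, 1976.

[4] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science* 382, 2023.

[5] A. Farahi, R. Vashistha. Don't match the noise: distribution matching under unknown measurement error with an audit sample. arXiv:2611.14749, 2026.

[6] X. Wang, Y. Huo, L. Peng, C. Zou. Learning U-statistics with active inference. arXiv:2605.11638, 2026.

[7] I. Tolstikhin, B. Sriperumbudur, K. Muandet. Minimax estimation of kernel mean embeddings. *JMLR* 18, 2017.

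[8] J. Cribeiro-Ramallo, F. Kalinke, Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

[9] P. Aronow, P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

[10] H. Black, C. Ye. Distribution testing in the presence of arbitrarily dominant noise with verification queries. arXiv:2509.17269, 2025.

[11] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. *JASA* 87, 1992.

[12] D. Bruns-Smith, A. Feller. Outcome assumptions and duality theory for balancing weights. arXiv:2203.09557, 2022.

[13] P. Jacob, A. Thiery. On nonnegative unbiased estimators. *Ann. Statist.* 43, 2015.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.

[15] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

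[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

[17] J. Spencer. Six standard deviations suffice. *Trans. AMS* 289, 1985.

[18] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195, 2005.

[19] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

[20] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.

[21] J. Bourgain. On the spectral type of Ornstein's class one transformations. *Israel J. Math.* 84, 1993.

[22] B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. *NeurIPS*, 2009.

## Related Work

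**Audit-based correction.** CC–MMD applies the difference estimator of survey sampling [3], which also underlies prediction-powered inference [4]. Related constructions treat measurement error [5] and actively sampled U-statistics [6]. The upper bounds of Proposition 2.1 are routine in this framework.

**Minimax lower bounds.** Lower bounds for kernel embeddings and discrepancies from clean samples appear in [7, 8], and for unbiased finite-population estimation in [9]. Black and Ye [10] determine sample–audit tradeoffs for testing discrete distributions. These works do not address the cost of a proper output.

**Nonnegativity.** Restrictions on weights are well studied in calibration and covariate balancing [11, 12]. Jacob and Thiery [13] study when an unbiased estimator can be made nonnegative. The closest earlier work we know is that of Abowd et al. [2]. They use the same per-query expected error as (1), and they prove logarithmic penalties for nonnegative datasets under differential privacy, for disjoint counting queries and their sum.

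**Tools.** Our weight update is Littlestone's Winnow [14], with one expert per subset as in multi-group learning [15]. The prior uses Maurey's sampling argument [16], analyzed by the change-of-measure inequality familiar from PAC-Bayes theory. The bound in Lemma 2.2 has the form of Spencer's discrepancy bound [17], although it is one-sided and online. The lower bounds use a theorem on random polytopes [18], a unique-neighbor argument as in expander codes [20], and generalized Riesz products [21]. The upper bound in Theorem 3.2 is a standard uniform deviation argument of the kind used in [22].

**Positioning.** To our knowledge, the estimator (2), the sharp rate in Theorem 3.1 and the lower bound in Theorem 3.2 are new.

## A Proofs of the Upper Bounds

### A.1 Normalization and the benchmarks

Let $w\ge0$, and let $\widehat q$ be a probability measure with $w=w(\mathcal X)\widehat q$. Then
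$$\alpha(\widehat q-q^\star)=(\alpha-w(\mathcal X))\widehat q+(w-\mu).$$
Since $\|\widehat q\|_k\le1$ and $\|\nu\|_{k_0}=|\nu(\mathcal X)|$,
$$\alpha\|\widehat q-q^\star\|_k\le\|w-\mu\|_{k_0}+\|w-\mu\|_k. \tag{3}$$

*Proof of the upper bounds in Proposition 2.1.* We may assume $m\le N$, since otherwise every label can be audited. The proxy-only bound follows from $\|u|_{U_0}-\mu\|_k\le4\eta$ and (3).

The mean of a simple random sample of $m$ vectors from $v_1,\dots,v_N$ in a Hilbert space has variance at most $(mN)^{-1}\sum_j\|v_j\|^2$. Taking $v_j=I_jk(W_j,\cdot)$ and applying (3) gives the audit-only bound. Taking $v_j=(I_j-\widetilde I_j)k(W_j,\cdot)$ gives $\mathbb E\|\widehat\mu_{\rm CC}-\mu\|_k^2\le\eta/m$.

Let $\widehat\alpha\ge1/2$ be the denominator of $\widehat q_{\rm CC}$. Then
$$\widehat\alpha(\widehat q_{\rm CC}-q^\star)=\widehat\mu_{\rm CC}-\mu+(\alpha-\widehat\alpha)q^\star,\qquad |\alpha-\widehat\alpha|\le\|\widehat\mu_{\rm CC}-\mu\|_{k_0}.$$
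So the risk of $\widehat q_{\rm CC}$ is at most $16\eta/m$. ∎

### A.2 Proof of Lemma 2.2

**The prior.** Let $K_t$ be the Gram matrix of $k_t$ on the pool. For integers $a,\kappa\ge1$, define a random subset $S$ as follows. Choose uniformly one of the $\binom{T+\kappa}{\kappa}$ nondecreasing sequences $t_1,\dots,t_\kappa$ in $\{0,\dots,T\}$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_\kappa\in\mathbb R^N$, and set
$$h=\frac1\kappa\sum_{i=1}^\kappa K_{t_i}^{1/2}\xi_i,\qquad S=\Big\{j:h(j)>\tfrac34\,2^{-a}\Big\}. \tag{4}$$
Let $\Pi_{a,\kappa}$ be the law of $S$, and put $\Pi=\sum_{a,\kappa\ge1}2^{-a-\kappa}\Pi_{a,\kappa}$.

**Step 1: duality.** Let $G$ be the convex hull of the vectors $K_t^{1/2}v$ with $0\le t\le T$ and $\|v\|_2\le1$. It is a compact convex subset of $[-1,1]^N$, and $\|\nu\|_*=\max_{g\in G}\nu g$. The minimum in (2) is attained because $\|w\|_*\ge w(\mathcal X)$. By the minimax theorem,
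$$\min_{w\ge0}\|w-\widehat\mu\|_*=\max_{g\in G}\inf_{w\ge0}(w-\widehat\mu)g=\max_{g\in G,\ g\ge0}(-\widehat\mu g).$$
Let $\nu_-$ and $\nu_+$ be the counting measures of the misses and the false alarms. Then $m\widehat\mu\ge\nu_+-\nu_-$. The case $n=0$ is immediate, so assume $n\ge1$. It suffices to prove, for each nonnegative $g\in G$,
$$\nu_-g-\nu_+g\lesssim\sqrt{n\Lambda},\qquad\Lambda:=\log(2+T/n). \tag{5}$$
If $n\le4\Lambda$, this follows from $\nu_-g\le n\le2\sqrt{n\Lambda}$. Otherwise fix an integer $H\ge1$ with
$$\sqrt{n/\Lambda}\le2^H<2\sqrt{n/\Lambda}.$$

**Step 2: the total weight.** The total weight starts at $1$. A miss raises it by at most $1$, and a false alarm lowers it by at least $1-2^{-1/8}>1/13$. No false alarm can precede the first miss. Therefore
$$\nu_+(\mathcal X)\le26n,\qquad \sum_S\Pi(S)\,2^{\nu_-(S)-\nu_+(S)/8}\le1+n. \tag{6}$$
Both inequalities also hold for $n=0$.

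For positive $X$ and any distribution $\rho$ on subsets, Jensen's inequality gives $\mathbb E_\rho\log X\le\mathrm{KL}(\rho\|\Pi)+\log\mathbb E_\Pi X$. Writing $p(j)=\rho(S\ni j)$, we obtain
$$\nu_-p-\tfrac18\nu_+p\le\frac{\mathrm{KL}(\rho\|\Pi)+\log(1+n)}{\log2}. \tag{7}$$

**Step 3: random approximations to the level sets of $g$.** Write $g=\sum_t\lambda_tK_t^{1/2}v_t$, where $\lambda$ is a probability vector and $\|v_t\|_2\le1$. For $1\le a\le H$, put
$$\kappa_a=128\,(H-a+1)\,4^a .$$
Let $\rho_a$ be the law of the set (4), with $\kappa=\kappa_a$, under the following modified sampling. Draw the $t_i$ independently from $\lambda$ and sort them. Then give $\xi_i$ mean $v_{t_i}$, keeping the identity covariance.

The chain rule and data processing for relative entropy give
$$\mathrm{KL}(\rho_a\|\Pi)\le(a+\kappa_a)\log2+\log\binom{T+\kappa_a}{\kappa_a}+\frac{\kappa_a}2\lesssim\kappa_a\log\Big(2+\frac T{\kappa_a}\Big).$$
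Substituting $i=H-a$,
$$\sum_{a=1}^H2^{-a}\mathrm{KL}(\rho_a\|\Pi)\lesssim\sum_{i\ge0}(i+1)2^{H-i}\big[\log(2+T4^{-H})+i\big]\lesssim2^H\Lambda. \tag{8}$$
The last step uses $\log(2+T4^{-H})\le\log(2+T\Lambda/n)\le2\Lambda$.

Sorting does not change the law of $h$. So $h(j)-g(j)$ is distributed as an average of $\kappa_a$ independent centered terms. Each term is a centered variable with range of length at most $2$, plus a conditionally centered Gaussian of variance at most $1$. Its moment generating function at $s$ is at most $e^{s^2}$.

Each tail of $h(j)-g(j)$ at distance $2^{-a}/4$ therefore has probability at most
$$\exp(-\kappa_a4^{-a}/64)\le4^{-(H-a+1)}.$$
For $p_a(j)=\rho_a(S\ni j)$, this gives pointwise
$$\tfrac12\,1\{g>2^{-a}\}\le p_a\le1\{g>2^{-a-1}\}+4^{-(H-a+1)}.$$
Put $\bar g=\sum_{a=1}^H2^{-a}p_a$. For $y\in[0,1]$, summing geometric series gives
$$y\le2^{-H}+\sum_{a=1}^H2^{-a}1\{y>2^{-a}\},\qquad\sum_{a=1}^H2^{-a}1\{y>2^{-a-1}\}\le4y.$$
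Also $\sum_{a=1}^H2^{-a}4^{-(H-a+1)}\le2^{-H}$. Hence
$$g\le2^{-H}+2\bar g,\qquad\bar g\le4g+2^{-H}. \tag{9}$$

**Step 4: summing over levels.** Apply (7) to $\rho_a$, multiply by $2^{1-a}$ and sum over $a$. By (8), for an absolute constant $C$,
$$2\nu_-\bar g\le\tfrac14\nu_+\bar g+C2^H\Lambda+3\log(1+n).$$
By (9) and (6),
$$\nu_-g\le n2^{-H}+2\nu_-\bar g\le\nu_+g+8n2^{-H}+C2^H\Lambda+3\log(1+n).$$
The choice of $H$ and the inequality $\log(1+n)\le\sqrt n$ prove (5). ∎

### A.3 Proof of Theorem 2.3

The set $U_i$ is determined before $j_i$ is drawn. Each bracket in (2) therefore has conditional mean $\mu$ given the earlier rounds.

Let $n_0$ count the rounds in which $I_{j_i}\ne1_{U_0}(j_i)$. Then $n\le n_0$ and $\mathbb En_0\le4\eta m$. A nonzero residual $I_{j_i}-1_{U_i}(j_i)$ arises only in one of these rounds or in a false alarm. By (6), there are at most $27n_0$ nonzero residuals. Orthogonality of martingale increments gives, for every kernel $k$,
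$$\mathbb E\|\widehat\mu-\mu\|_k^2\le\frac{27\,\mathbb En_0}{m^2}\le\frac{108\,\eta}m .$$
The function $x\mapsto x\log(2+T/x)$ is increasing and concave. Lemma 2.2 and Jensen's inequality yield
$$\mathbb E\|w-\widehat\mu\|_*^2\lesssim\frac\eta m\log\Big(2+\frac T{\eta m}\Big).$$
Combine these two bounds for $k_0$ and $k_t$, and apply (3). ∎

Choosing among (2), the proxy-only estimator and the audit-only estimator according to their risk bounds proves the upper bound in Theorem 3.1.

### A.4 The upper bound in Theorem 3.2

Use (2) with $U_i=U_0$ in every round and with $\|\nu\|_*=\sup_\theta\|\nu\|_{k_\theta}$. The constant kernel is included as $\theta=0$. Since $\mu\ge0$, we have $\|w-\mu\|_*\le2\|\widehat\mu-\mu\|_*$.

Let $x_1,\dots,x_{n_0}$ be the audited points with nonzero residual, counted with multiplicity. Symmetrization with independent signs $\sigma_i$ gives
$$\mathbb E\|\widehat\mu-\mu\|_*^2\le\frac4{m^2}\,\mathbb E\sup_\theta Z_\theta^2,\qquad Z_\theta=\Big\|\sum_{i=1}^{n_0}\sigma_i\delta_{x_i}\Big\|_{k_\theta}.$$

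Condition on the points, and suppose $n_0\ge1$. The integers $\lfloor n_0k_\theta(x_i,x_{i'})\rfloor$ are determined by the signs of at most $2n_0^3$ affine functions of $\theta$. A collection of $s$ affine functions on $\mathbb R^d$ has at most $(2s+1)^d$ sign patterns. So the parameters $\theta$ fall into at most $(5n_0^3)^d$ classes, and within each class $Z_\theta^2$ varies by at most $n_0$.

For fixed $\theta$ we have $\mathbb E_\sigma Z_\theta\le\sqrt{n_0}$, and McDiarmid's inequality gives
$$\Pr\nolimits_\sigma(Z_\theta>\sqrt{n_0}+y)\le e^{-y^2/(2n_0)}.$$
A union bound over class representatives shows that $\mathbb E_\sigma\sup_\theta Z_\theta^2\lesssim n_0d\log(2m)$. Since $\mathbb En_0\le4\eta m$, inequality (3) gives risk $O(\eta d\log(2m)/m)$. The two proper benchmarks supply the other terms of $\Psi$. ∎

## B Proofs of the Lower Bounds

In every construction the $N$ pool points are distinct and $\widetilde I\equiv1$. The contaminated set $A$ is a uniformly random $n$-subset of a fixed block $B$ of $M$ pool points, where $1\le n\le M/2$. Expectations include the choice of $A$. We write $R$ for the risk of the procedure under consideration.

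### B.1 An accurate output must put mass on contaminants

**Lemma B.1.** *Suppose that a procedure, possibly adaptive and signed, audits more than $M/8$ points of $B$ with probability at most $1/4$. Put*
$$Q=\mathbb E\sum_{x\in B}\big(\widehat q\{x\}-q^\star\{x\}\big)^2 .$$

*(a) We have $Q\ge n/(10N^2)$.*

*(b) If $Q\le M/(256N^2)$, then the positive part of $\widehat q$ satisfies $\mathbb E\,\widehat q_+(A)\ge n/(32N)$.*

*Proof.* Let $\mathcal F$ be generated by the procedure's randomness and the audit results. Let $V$ be the unaudited part of $B$, and put $n'=|A\cap V|$. Given $\mathcal F$, the number $n'$ is known, and $A\cap V$ is a uniform $n'$-subset of $V$.

Imagine continuing the audit until $B$ is exhausted. The labels of $B$ then appear in uniformly random order. The first $\lfloor M/8\rfloor$ contain at most $n/8$ contaminants in expectation. By Markov's inequality and the hypothesis, the event
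$$\mathcal E=\{|V|\ge7M/8,\ n'\ge n/2\}\in\mathcal F$$
has probability at least $1/2$.

On $\mathcal E$ we have $n'/|V|\le4/7$. The conditional variances of $q^\star\{x\}$, for $x\in V$, therefore sum to
$$\frac{n'(1-n'/|V|)}{(N-n)^2}\ge\frac{3n}{14N^2}.$$
Since $\widehat q$ is $\mathcal F$-measurable, (a) follows.

For (b), note that $q^\star(V)\ge3M/(8N)$ on $\mathcal E$. By the Markov and Cauchy–Schwarz inequalities, $|\widehat q(V)-q^\star(V)|\le M/(8N)$ with probability at least $3/4$. Hence the event
$$\{\widehat q(V)\ge M/(4N),\ n'\ge n/2\}\in\mathcal F$$
has probability at least $1/4$. On this event,
$$\mathbb E[\widehat q_+(A)\mid\mathcal F]\ge\frac{n'}{|V|}\,\widehat q_+(V)\ge\frac n{8N}.$$
Taking expectations proves (b). ∎

If the family contains the identity kernel $1\{x=y\}$, then $Q\le R$. The same holds for the sliced Gaussian family. Indeed, the average of $k_\theta(x,y)$ over $\theta\sim\mathcal N(0,s^2\mathrm{Id})$ is $(1+s^2\|x-y\|^2)^{-1/2}$. This tends to $1\{x=y\}$ as $s\to\infty$, and dominated convergence and Fatou's lemma give $Q\le R$.

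**The baseline bound.** Suppose first that $\eta m\ge1$. Take $N=M=8m$ and $n=\lceil\eta m\rceil\le2\eta m$. The labels are admissible, and Lemma B.1(a) gives $R\gtrsim\eta/m$.

If $\eta m<1$, apply this with the larger budget $\lceil1/\eta\rceil$ to get $R\gtrsim\eta^2$. Since $\Psi(P)\le\eta^2$ for every $P$, this proves all the claimed lower bounds in that case.

The baseline holds both for the single identity kernel and for the sliced Gaussian family. It completes Proposition 2.1, and it settles both theorems whenever the argument of $\Psi$ is bounded by an absolute constant. **From now on, $\eta m\ge1$ and $n=\lceil\eta m\rceil$.**

### B.2 The lower bounds in Theorem 3.1

We use the following consequence of [18], in the form stated in [19, Theorem 1.2].

**Fact B.2.** *There are absolute constants $c_0,c_1>0$ with the following property. Whenever $T'\ge c_0M$, there are $f_1,\dots,f_{T'}\in\{-1,1\}^M$ whose absolute convex hull contains every $v\in\mathbb R^M$ with $\|v\|_\infty\le c_1$ and $\|v\|_2\le c_1\sqrt{\log(eT'/M)}$.*

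**Parameters.** Put $m_0=\eta m$ in the nonadaptive case and $m_0=m$ in the adaptive case. Let $P=\log(2+T/m_0)$. By the baseline, we may assume that $P$ exceeds a large absolute constant. Set
$$\ell=\big\lfloor\min\{n,\ 1/\eta,\ P/2\}\big\rfloor\ge1.$$
The space $\mathcal X$ equals the pool and consists of $J$ blocks of size $M$, chosen as follows.

- In the adaptive case, $J=1$ and $M=8m$. The hypothesis of Lemma B.1 holds automatically.
- In the nonadaptive case, $M=2\ell n\le4m$ and $J=\lceil32m/M\rceil$. The law of the audited set does not depend on the labels, so some block $B$ receives at most $m/J\le M/32$ audits in expectation. Markov's inequality gives the hypothesis of Lemma B.1 for this block.

In both cases,
$$N\le36m,\qquad\eta/36\le n/N\le\eta,\qquad\ell n\le M\le2Pm_0 .$$
In particular, the labels are admissible.

**Kernels.** For large $P$,
$$\frac{T-1}M\ge\frac{e^P-2}{4P}\ge\max\{c_0,e^\ell\}.$$
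Take $f_1,\dots,f_{T-1}$ from Fact B.2 and copy them onto each block. Let $k_T$ be the identity kernel, and for $t<T$ put
$$k_t(x,y)=1\{x,y\text{ lie in the same block}\}\,f_t(x)f_t(y).$$
These kernels do not depend on $B$ or $A$. For $t<T$ they satisfy $\|\nu\|_{k_t}^2\ge(\int_Bf_t\,d\nu)^2$.

**The bound.** Put $b=c_1\sqrt{\ell/n}\le c_1$. By Fact B.2, on $B$ we can write $b1_A=\sum_t\lambda_tf_t$ with $\|\lambda\|_1\le1$. Since $q^\star(A)=0$, the Cauchy–Schwarz inequality gives
$$b^2\,\widehat q(A)^2\le\sum_t|\lambda_t|\,\|\widehat q-q^\star\|_{k_t}^2 .$$
The coefficients $\lambda_t$ depend only on $A$. Taking expectations first conditionally on $A$ therefore gives $b^2\,\mathbb E\,\widehat q(A)^2\le R$.

Now apply Lemma B.1(b). Either $R>M/(256N^2)$, or $\mathbb E\,\widehat q_+(A)\ge n/(32N)$. The expected negative mass is at most $\eta/2500\le n/(64N)$, so the second alternative implies $\mathbb E\,\widehat q(A)\ge n/(64N)$. In either case,
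$$R\gtrsim\frac{\min\{M,\ b^2n^2\}}{N^2}\gtrsim\frac{\ell n}{m^2}\gtrsim\frac\eta m\min\Big\{\eta m,\frac1\eta,P\Big\}=\Psi(P).$$
Finally, $T\ge m/\eta$ implies $T/(\eta m)\le(T/m)^2$, so the adaptive and nonadaptive rates then agree. ∎

### B.3 The lower bound in Theorem 3.2

A generator may place mass anywhere in $\mathbb R^d$. We therefore need a test function that detects $A$ and is nonnegative on the whole space.

Take $N=M=8m$ and $D=\lceil\log_2(2N)\rceil\asymp\log(2m)$. If $d<48D$, the baseline suffices. Otherwise set
$$\ell=\min\{n,\ \lfloor d/(48D)\rfloor\}\ge1.$$

**Lemma B.3.** *There are $N$ vectors in $\{0,1\}^d$, each with exactly $D$ ones, such that any $2\ell+1$ of them are linearly independent.*

*Proof.* Reserve $D$ disjoint groups of $48\ell$ coordinates. Independently for each vector and each group, place a single one uniformly in that group.

Fix $s$ of the vectors, with $2\le s\le2\ell+1$. Suppose that no coordinate of a given group is used by exactly one of them. Then at least $s/2$ of them chose a coordinate already chosen by an earlier one. This has probability at most $2^s(s/(48\ell))^{s/2}\le2^{-s}$.

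The probability that it happens in all $D$ groups, for some such set of vectors, is at most $\sum_{s\ge2}N^s2^{-sD}\le1/2$. So there is a choice for which every nonempty set of at most $2\ell+1$ vectors has a coordinate used by exactly one member. Such a set cannot be the support of a linear relation. ∎

Use these vectors as the pool. By Lemma B.1(b), either $R\gtrsim1/m$, in which case we are done, or
$$\mathbb E\,\widehat q(A)\ge\frac n{32N}. \tag{10}$$
Assume (10).

**Case 1: $\ell=n$.** No clean point lies in the span of $A$. So there is a vector $\theta$ orthogonal to $A$ and to no clean point. The function $g_s=k_{s\theta}(\cdot,0)$ is nonnegative, equals one on $A$, and has norm one in the RKHS of $k_{s\theta}$. Thus
$$\widehat q(A)\le q^\star g_s+\|\widehat q-q^\star\|_{k_{s\theta}}.$$
Take expectations given $A$ and let $s\to\infty$. Since $q^\star g_s\to0$, we obtain $\mathbb E\,\widehat q(A)\le\sqrt R$. Then (10) gives $R\gtrsim\eta^2$, which suffices.

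**Case 2: $\ell<n$.** Here $\ell\asymp d/D$. Split $A$ into nonempty sets $A_1,\dots,A_\ell$ of sizes $n_l\le2n/\ell$, and form the Riesz product
$$F(\theta)=\prod_{l=1}^\ell\frac12\Big|1+n_l^{-1/2}\sum_{x\in A_l}e^{\mathrm i\langle\theta,x\rangle}\Big|^2=\sum_{y\in\mathbb Z^d}a_ye^{\mathrm i\langle\theta,y\rangle}.$$
We have $F\ge0$ and $a_y=a_{-y}\ge0$.

Each term in the expansion has frequency $\sum_l(x_l-x_l')$ with $x_l,x_l'\in A_l\cup\{0\}$. By Lemma B.3, this frequency is zero only when $x_l=x_l'$ for every $l$. It equals a pool point $x$ only when $(x_l,x_l')=(x,0)$ for one $l$ and the two entries agree for every other $l$. In each factor, the terms with $x_l=x_l'$ have total coefficient one. Consequently
$$a_0=1,\qquad a_x=\frac1{2\sqrt{n_l}}\ \text{ for }x\in A_l,\qquad a_x=0\ \text{ for clean pool points }x.$$

The function $\gamma(x)=\prod_{i=1}^d(1-2|x_i|)_+$ is the characteristic function of a probability density $\pi$, a product of Fejér densities. The nonnegative function $F\pi$ has Fourier transform
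$$\varphi(x)=\sum_ya_y\gamma(x-y)\ge0.$$
Since $\varphi(0)=a_0=1$, the function $F\pi$ is a probability density.

Draw $\theta$ from $F\pi$, and independently draw $s$ uniformly from $[1,1+1/(4D)]$. Define
$$g(x)=\mathbb E_{\theta,s}\,e^{\mathrm is\langle\theta,x\rangle}=\mathbb E_s\,\varphi(sx).$$
This function is nonnegative on all of $\mathbb R^d$. For a pool point $x$ we have $\|sx-x\|_\infty\le1/4$, so only $y=x$ contributes to $\varphi(sx)$. As $x$ has $D$ ones,
$$\varphi(sx)=a_x\big(1-2(s-1)\big)^D\in[a_x/2,\ a_x].$$
Hence $g$ vanishes at the clean pool points and $g^2\ge\ell/(32n)$ on $A$. Because $\widehat q$ is nonnegative, the measure $\nu=\widehat q-q^\star$ satisfies
$$(\nu g)^2\ge\frac\ell{32n}\,\widehat q(A)^2. \tag{11}$$

It remains to bound $\nu g$ using the sliced kernels. Let $\chi(\theta)=\int e^{\mathrm i\langle\theta,x\rangle}d\nu(x)$. For a standard normal variable $Z$, we have $\|\nu\|_{k_\theta}^2=\mathbb E_Z|\chi(Z\theta)|^2$. The density of $s$ equals $4D$ on a subinterval of $[1,5/4]$, where the normal density exceeds $1/6$. By Jensen's inequality,
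$$(\nu g)^2\le\mathbb E_{\theta,s}|\chi(s\theta)|^2\le24D\,\mathbb E_\theta\|\nu\|_{k_\theta}^2 .$$
The law of $\theta$ depends only on $A$. Conditioning on $A$ and $\theta$ therefore gives $\mathbb E(\nu g)^2\le24DR$. Together with (10) and (11),
$$R\gtrsim\frac{\ell n}{DN^2}\gtrsim\frac{\eta d}{m\log^2(2m)}.$$

In every case $R\gtrsim\Psi(d/\log^2(2m))$. Combining this with the baseline $R\gtrsim\Psi(1)$ completes the proof. ∎
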